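\documentclass[twoside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Forde}{\textsc{Forde}}

\title{A Second-Moment Proof of Consistency for\\Adversarial Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that \Forde, the density estimator built on adversarial random forests by \citet{watson2023}, is $L_2$-consistent. The proof bounds one second moment by comparing the data in each leaf with uniform data. It needs no analysis of the discriminator, allows arbitrary synthetic data, and asks only for continuity where the original asks for two derivatives. The published statement leaves open which data fill the leaves, how trees stop, and how bandwidths scale, and it is false if these choices are unrestricted. We settle each in the way the original argument requires, and show by example that none of the three conventions can be deleted.
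\end{abstract}

\section{INTRODUCTION}

A forest can estimate a joint density by cutting the feature space into boxes and fitting a product of univariate densities in each. Adversarial random forests (ARFs) choose the boxes by repeatedly training a classifier to separate real from synthetic data. The main guarantee for the resulting estimator, \Forde, is that its mean integrated squared error (MISE) tends to zero \citep[Thm.~2]{watson2023}.

The published argument has several stages. It establishes consistency of the discriminator, follows the adversarial rounds to a limit in which features are independent within leaves, and divides the error into three residuals that are treated separately. Along the way it imports Stone's theorem, a lemma on leaf diameters, and the asymptotic expansion for kernel density estimation (KDE).

We replace these stages with one observation. In a small leaf the data are almost uniform, and uniform data have independent coordinates. The squared norm of a product of $d$ KDEs is a sum of nonnegative terms, each involving at most $2d$ observations. If the density varies by a factor $r$ over the leaf, then treating the data as uniform costs at most $r^{2d}$, however many observations the leaf holds. It remains to show that typical leaves are small, which we do with two telescoping sums. Besides textbook analysis, the proof uses only the Glivenko--Cantelli theorem for boxes.

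One qualification is necessary. Read literally, the published assumptions admit inconsistent estimators, so the statement cannot be proved in that form. We prove its full conclusion, in every dimension, under three conventions on which the original argument also relies. Sects.~\ref{sec:related} and~\ref{sec:background} cover earlier work and notation. Sect.~\ref{sec:main} states the conventions and results, and Sect.~\ref{sec:counter} gives the counterexamples. Sects.~\ref{sec:discussion} and~\ref{sec:conclusion} discuss scope and open questions.

\section{RELATED WORK}\label{sec:related}

The closest work is \citet{watson2023}, and we know of no other consistency proof for \Forde. Piecewise constant estimators are better understood. \citet{lugosi1996} give general conditions for histograms on data-driven partitions, which \citet{angelim2026} adapt to conditional densities. \citet{bladt2026} give an elementary treatment of honest trees that includes pointwise consistency of the associated histogram. These results do not involve products of KDEs computed from a common sample.

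Shrinkage of leaves under balanced, randomized splits goes back to \citet{meinshausen2006}; see also \citet{wager2018} and \citet{bettinger2026}. Those analyses grow the tree on an i.i.d.\ sample. In ours, half of the sample may be arbitrary. We control the average diameter, since the largest one need not vanish \citep[Prop.~2.23]{bladt2026}.

Several of our ingredients are standard. Reducing a forest to one tree by convexity and tracking the expected side length of a cell are familiar from \citet{biau2008} and \citet{denil2014}. The second-moment form of the $\chi^2$ divergence and its factorization over products are textbook facts \citep{tsybakov2009}. Our second telescoping sum is the usual energy identity for a martingale. What we add is the leafwise comparison with uniform data, and the use of that identity to pass from balance in counts to balance in volume.

\section{BACKGROUND}\label{sec:background}

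We observe $n$ i.i.d.\ real rows from a distribution $P$ with density $p$ on $\mathcal X=[0,1]^d$. In each round, an ARF pools them with $n$ synthetic rows and grows $B$ classification trees. The next synthetic sample is drawn from products of marginals within the leaves. Each node of a tree is a box $A$ of volume $|A|>0$, and $L$ denotes the number of leaves. Sums over $A$ run over leaves unless stated otherwise.

A tree is grown on a \emph{split sample}, a random subsample of the pooled rows whose size tends to infinity. Let $\mu$ be its empirical distribution. The share of real rows in it tends to $1/2$. Empirical frequencies of i.i.d.\ data converge to their probabilities uniformly over boxes \citep{vapnik1971}, so
\begin{equation}\label{eq:gc}
\Delta:=\sup_{\text{boxes }R}\big(P(R)/2-\mu(R)\big)_+\to_p0,
\end{equation}
whatever the synthetic rows are.

\Forde\ fills the leaves using an \emph{estimation sample} of $m\ge1$ real rows. Suppose that $N=N_A$ of them fall in leaf $A$. Rescale each side of $A$ to $[0,1]$, so that $\mathbf x\in A$ becomes $\mathbf u$ and these rows become $U_1,\dots,U_N$. Let $K$ be a square-integrable probability density on $\mathbb R$ that is positive near $0$, and let $K_h=K(\cdot/h)/h$. Truncation at the leaf boundary gives the kernel
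\[
\kappa_h(t,u)=\frac{K_h(t-u)}{z_h(u)},\qquad z_h(u)=\int_0^1K_h(t-u)\,dt,\qquad t,u\in[0,1].
\]
The tree's estimate is zero on empty leaves, and otherwise
\begin{equation}\label{eq:est}
q(\mathbf x)=\frac{N}{m|A|}\prod_{j=1}^df_j(u_j),\qquad f_j(t)=\frac1N\sum_{i=1}^N\kappa_h(t,U_{ij}).
\end{equation}
This is a probability density. The forest estimate $q_n$ is the average of the $B$ tree estimates, and $\MISE(p,q_n)=\E\|q_n-p\|^2$, where $\|\cdot\|$ is the $L_2$ norm. Other normalizations allowed by \citet{watson2023} are covered in Appx.~\ref{app:variants}.

\section{ADVERSARIAL RANDOM FORESTS}\label{sec:main}

Of the assumptions (A1)--(A4) in \citet{watson2023}, we use the following parts, keeping their labels.
\begin{itemize}[leftmargin=20mm,noitemsep]
\item[(A1)] There are constants with $0<a\le p\le M<\infty$ on $\mathcal X$.
\item[(A3).(iii)] Given that a node is internal, and given its box, each coordinate has probability at least $\pi>0$ of being the one that is cut.
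\item[(A3).(iv)] Each child receives at least a fraction $\gamma\in(0,1/2]$ of its parent's $\mu$-mass.
\item[(A4)] The density $p$ is continuous on $\mathcal X$. (The original requires a continuous second derivative.)
\end{itemize}
We never use (A2), a Lipschitz condition on the discriminator's target. The original list also asks for honesty, (A3).(i), and for $L\to\infty$ and $L/n\to0$, (A3).(v). It says nothing about bandwidths. We make these three matters precise as follows.
\begin{itemize}[leftmargin=20mm,noitemsep]
\item[(C1)] Given the tree and $m$, the estimation sample is i.i.d.\ from $P$. Moreover, $\E[L/m]\to0$.
\item[(C2)] No leaf keeps a fixed share of the split sample: $\max_A\mu(A)\to_p0$.
\item[(C3)] In a rescaled leaf with $N$ points the bandwidth is $h_N>0$, where $h_N\to0$ and $Nh_N\to\infty$ as $N\to\infty$.
\end{itemize}

Each convention corresponds to a step of the original proof. That proof applies the i.i.d.\ theory of KDE inside each leaf and takes every leaf count to diverge. (C1) supplies the independence and asks only that the average count be large; for $m$ proportional to $n$, its limit is that of (A3).(v). (C2) is a hypothesis of \citet[Lemma~2]{meinshausen2006}, which the original proof invokes. It follows from $L\to\infty$ under the usual rule of splitting exactly those nodes that exceed a given size, since then $\max_A\mu(A)\le1/(\gamma L)$. (C3) consists of the two bandwidth limits in the original proof, with the units specified.

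The assumptions refer to the trees of the returned forest. The number $B$ may depend on $n$, with limits understood uniformly over trees. This is automatic if $B$ is fixed or the trees are identically distributed. Our first result says that a typical leaf is small (proofs are in Appx.~\ref{app:proofs}).

\begin{lemma}[Shrinkage]\label{lm:shrink}
Under (A1), (A3).(iii)--(iv) and (C2), we have $\E\sum_AP(A)\,\diam(A)\to0$.
\end{lemma}

\subsection{Density Estimation}

Two quantities govern the error in a leaf. The first is the oscillation
\[
r_A=\sup_Ap\big/\inf_Ap\in[1,M/a].
\]
The second is $v(N)$, the value of $\E\|f_1\|^2$ when the $N$ points are i.i.d.\ \emph{uniform}, with $v(0)=1$. It depends on neither $p$ nor the tree.

\begin{lemma}[Second moment]\label{lm:moment}
Under (A1), (C1) and (C3), conditionally on the tree and $m$,
\[
\E\int_{\mathcal X}\frac{q^2}{p}\;\le\;\sum_Ar_A^{2d+1}\,\frac{\E\big[N_A^2\,v(N_A)^d\big]}{m^2P(A)}.
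\]
Moreover, $v(N)\to1$ as $N\to\infty$.
\end{lemma}

The integral on the left exceeds $1$ by the $\chi^2$ divergence of $q$ from $p$. The right side is close to $\sum_AP(A)=1$ when typical leaves are small and well populated. This gives the main theorem.

\begin{theorem}[Consistency]\label{thm:cons}
Under (A1), (A3).(iii)--(iv), (A4) and (C1)--(C3),
\[
\lim_{n\to\infty}\MISE(p,q_n)=0.
\]
\end{theorem}

The independence in (C1) holds for rows withheld from the adversarial loop. It also holds for a tree's honest subset when each round's input is modeled as an i.i.d.\ sample, as in the original analysis. In practice the same real rows are reused throughout. A separate argument (Appx.~\ref{app:reuse}) covers that case at the price of a minimum leaf size.

\begin{theorem}[Data reuse]\label{thm:reuse}
Let $K$ have bounded variation. Let the estimation sample be all the real rows, or a subset chosen independently of their values, and let the tree depend on it arbitrarily. Then Thm.~\ref{thm:cons} holds with (C1) replaced by the requirement that every leaf be nonempty and satisfy $N_Ah_{N_A}^2\ge\lambda_n\log n$, for some sequence $\lambda_n\to\infty$.
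\end{theorem}

For $h_N=N^{-1/5}$, leaves with at least $\log^2n$ points suffice.

\section{COUNTEREXAMPLES}\label{sec:counter}

Each example below has $B=1$, satisfies the printed assumptions (A1)--(A4) and two of our three conventions, and is inconsistent. As in the original analysis, (A2) refers to the generator with population coverages and marginals. By a \emph{median tree} we mean one that repeatedly halves the split sample, as evenly as possible, along a uniformly chosen coordinate, to a depth that grows slowly with $n$. Such trees satisfy (A3) with $\gamma=1/3$, given subsampling and honest soft labels.

\paragraph{Without (C1), a leaf can trap a point.}
Let $d=1$ and $p=1$. The discriminator's target is then $1/2$ in every round. Choose a real point of the split sample that is not extreme, and extend a median tree along the path to that point until it is alone. This adds $O(\log n)$ leaves. Place the two adjacent thresholds within $n^{-3}$ of the point. If all real rows are used for estimation, then $q$ puts mass at least $1/n$ on an interval of length at most $2n^{-3}$. Hence $\|q\|^2\ge n/2$.

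\paragraph{Without (C2), a leaf can retain dependence.}
Let $d=2$ and $p(\mathbf x)=1+\phi(x_1)\phi(x_2)$. Here $\phi\ne0$ is smooth and supported in $(0,1/4)$, with $\int\phi=0$ and $|\phi|\le1/2$. Grow a median tree, but keep the lower child of the root as a leaf. If either median at the root is below $1/4$, an event of vanishing probability, do not split at all.

One leaf always contains $Q=[0,1/4)^2$. Every leaf therefore has $P(A)=|A|$ and uniform marginals. The generator stays uniform, and the target is the fixed Lipschitz function $p/(1+p)$. On $Q$, the estimate $q$ has rank at most one, while $p$ has singular values $1/4$ and $\|\phi\|^2\le1/16$. Hence $\|q-p\|^2\ge\|\phi\|^4$ for every $n$.

\paragraph{Without (C3), boundary bias can persist.}
Let $d=1$ and $p=1$, and take an honest median tree. Let $K$ be uniform on $[-1/2,1/2]$, with bandwidth equal to the leaf width. In the original units, $h\to_p0$ and $Nh\to_p\infty$ if the depth grows slowly enough. Yet, given the tree, the mean of $q$ on each rescaled leaf is $s(t)=\int_0^1\kappa_1(t,u)\,du$. This function is continuous with $s(0)=\log2$, so Jensen's inequality gives $\MISE\ge\|s-1\|^2>0$.

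\section{DISCUSSION}\label{sec:discussion}

We bypass the intermediate claim of \citet[Thm.~1]{watson2023} that $p(\mathbf x\mid A)-\prod_jp(x_j\mid A)$ tends to zero. Under the printed assumptions that claim fails too: in the second example, the difference on $Q$ is $\phi(x_1)\phi(x_2)/|A|$. A relative version does hold in our setting. On a rescaled leaf, the conditional density and its marginals all lie in $[1/r_A,r_A]$, so
\[
r_A^{-(d+1)}\le\frac{p(\mathbf x\mid A)}{\prod_jp(x_j\mid A)}\le r_A^{d+1}\qquad(\mathbf x\in A).
\]
By Lemma~\ref{lm:shrink} and continuity, this ratio tends to $1$ in probability on the leaf containing a fresh draw from $P$.

The original appendix uses (A2) in a stronger form than the printed one: the Lipschitz constant times the largest leaf diameter must vanish. This excludes our second example but not the other two. When the constants stay away from zero, it amounts to assuming that all leaves shrink. In that case Lemma~\ref{lm:shrink} and (C2) can simply be omitted from our proof.

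If the assumptions are known for each round separately and the number of rounds has a fixed cap, then any stopping rule is consistent, because the returned error is at most the sum of the errors over rounds. We do not treat selection among unboundedly many rounds, or bandwidths tuned on the values within a leaf. Like the original theorem, ours concerns continuous features and KDE.

\section{CONCLUSION}\label{sec:conclusion}

The consistency of \Forde\ follows from small leaves and one comparison with uniform data. The adversarial rounds play no part in the proof, so any benefit they bring must be sought in rates or in finite samples. Quantifying that benefit, and finding the smallest leaf size that permits data reuse, are natural next steps.

\appendix
\section{PROOFS}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:shrink}}

Fix a coordinate $j$. Let $\ell(A)$ be the length of side $j$ of $A$, and put $D=\sum_A|A|\,\ell(A)\le1$. Since $P(A)\le M|A|$ and a diameter is at most the sum of the sides, it suffices to show that $\E D\to0$.

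Fix $k\ge1$. Let $\mathcal I$ be the set of internal nodes of depth less than $k$, let $\mathcal I_j$ be those cut along $j$, and put $S=\sum_{A\in\mathcal I_j}|A|\,\ell(A)\le k$. By (C2) and \eqref{eq:gc}, the event
\[
G=\Big\{\max_A\mu(A)<\gamma^k,\ \Delta\le\gamma^k\Big\}
\]
has probability tending to $1$. Every node $A$ of depth at most $k$ has $\mu(A)\ge\gamma^k$. On $G$, such a node is therefore not a leaf, and it satisfies $a|A|/2\le\mu(A)+\Delta\le2\mu(A)$.

\paragraph{Lower bound on $S$.}
On $G$, each of the $k$ levels of $\mathcal I$ is a partition that the leaves refine. By (A3).(iii),
\begin{equation}\label{eq:lower}
\E S\ge\pi\,\E\sum_{A\in\mathcal I}|A|\,\ell(A)\ge\pi k\big(\E D-\Prob(G^c)\big).
\end{equation}

\paragraph{Upper bound on $S$.}
Work on $G$. For $A\in\mathcal I$, let $\alpha=\alpha_A$ and $\beta=\beta_A$ be the fractions of its volume and of its $\mu$-mass that go to the left child. We follow two sums from the root down to depth $k$.

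The sum of $|A|\,\ell(A)$ starts at $1$ and stays nonnegative. A cut along $j$ lowers it by $2\alpha(1-\alpha)|A|\,\ell(A)$, and other cuts leave it unchanged. The sum of $|A|^2/\mu(A)$ starts at $1$ and ends at most $4/a$. Each cut raises it by
\[
\Big(\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}-1\Big)\frac{|A|^2}{\mu(A)}=\frac{(\alpha-\beta)^2}{\beta(1-\beta)}\,\frac{|A|^2}{\mu(A)}.
\]
As $\beta(1-\beta)\le1/4$, telescoping gives
\[
\sum_{A\in\mathcal I_j}2\alpha(1-\alpha)|A|\,\ell(A)\le1,\qquad\sum_{A\in\mathcal I}4(\alpha-\beta)^2\frac{|A|^2}{\mu(A)}\le\frac4a.
\]
By (A3).(iv), $\gamma\le2\beta(1-\beta)\le2\alpha(1-\alpha)+2|\alpha-\beta|$. Cauchy--Schwarz and $\sum_{A\in\mathcal I}\mu(A)=k$ now yield
\[
\gamma S\le1+\sum_{A\in\mathcal I}2|\alpha-\beta|\,|A|\le1+2\sqrt{k/a}.
\]

Off $G$ we have $S\le k$. Comparing with \eqref{eq:lower} gives $\limsup_n\E D\le(1+2\sqrt{k/a})/(\pi\gamma k)$. Let $k\to\infty$. \qed

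\subsection{Proof of Lemma~\ref{lm:moment}}\label{app:moment}

Fix a leaf $A$ and condition also on $N_A=N\ge1$. On $A$, the density $p$ lies within a factor $r_A$ of its mean $P(A)/|A|$. By \eqref{eq:est},
\begin{equation}\label{eq:leaf}
\int_A\frac{q^2}{p}\le\frac{r_AN^2}{m^2P(A)}\prod_{j=1}^d\|f_j\|^2.
\end{equation}
Put $\Gamma(u,u')=\int_0^1\kappa_h(t,u)\kappa_h(t,u')\,dt\ge0$, with $h=h_N$. Then
\[
\prod_{j=1}^d\|f_j\|^2=N^{-2d}\sum_{i_1,i_1',\dots,i_d,i_d'=1}^N\ \prod_{j=1}^d\Gamma(U_{i_jj},U_{i_j'j}).
\]
By (C1), the $U_i$ are i.i.d.\ with density at most $r_A$ on the unit cube. Each summand is a nonnegative function of at most $2d$ of them. Its expectation is therefore at most $r_A^{2d}$ times its expectation for uniform points. For uniform points, $f_1,\dots,f_d$ are independent. Hence
\[
\E\prod_{j=1}^d\|f_j\|^2\le r_A^{2d}\,v(N)^d.
\]
Insert this in \eqref{eq:leaf}, average over $N_A$, and sum over leaves to get the first claim.

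For the second, let $Z_h=\int_0^1z_h^{-2}$ and $s_h(t)=\int_0^1\kappa_h(t,u)\,du$. On $[0,1]$, $s_h$ is the convolution of the probability density $K_h$ with $\mathbf 1_{[0,1]}/z_h$, so $\|s_h\|^2\le Z_h$. Separating equal from unequal indices gives
\[
1\le v(N)=\frac1N\int_0^1\Gamma(u,u)\,du+\frac{N-1}N\|s_h\|^2\le\Big(\frac{\|K\|^2}{Nh}+1\Big)Z_h.
\]
Now $z_h(u)=\int_{-u/h}^{(1-u)/h}K\to1$ as $h\to0$, for $0<u<1$. With $H=\sup_Nh_N$, the range of integration contains $[0,1/(2H)]$ or $[-1/(2H),0]$, so $z_h\ge c$ for a constant $c>0$. Bounded convergence gives $Z_h\to1$, and (C3) gives $v(N)\to1$. \qed

\subsection{Proof of Thm.~\ref{thm:cons}}\label{app:cons}

By convexity of the squared norm, it suffices to treat one tree. Since $p$ and $q$ are probability densities,
\begin{equation}\label{eq:chi}
\|q-p\|^2\le M\int\frac{(q-p)^2}{p}=M\Big(\int\frac{q^2}{p}-1\Big).
\end{equation}
Fix $\epsilon>0$. As $v(N)\to1$, there is a $C$ with $v(N)^d\le1+\epsilon+C/N$ for all $N\ge1$. Given the tree and $m$, the count $N_A$ is binomial, with mean $mP(A)$ and second moment at most $m^2P(A)^2+mP(A)$. Lemma~\ref{lm:moment} thus gives
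\[
\E\int\frac{q^2}{p}\le(1+\epsilon)\,\E\sum_AP(A)\,r_A^{2d+1}+(1+\epsilon+C)\Big(\frac Ma\Big)^{2d+1}\E\Big[\frac Lm\Big].
\]
The last term vanishes in the limit by (C1). The ratios $r_A$ are bounded and, by uniform continuity, tend uniformly to $1$ as $\diam(A)\to0$. So Lemma~\ref{lm:shrink} gives $\E\sum_AP(A)\,r_A^{2d+1}\to1$. By \eqref{eq:chi}, $\limsup_n\MISE(p,q)\le M\epsilon$, and $\epsilon$ was arbitrary. \qed

\section{EXTENSIONS}

Nothing in this appendix is used in the proof of Thm.~\ref{thm:cons}.

\subsection{Other Normalizations}\label{app:variants}

\paragraph{One constant per KDE.}
Suppose we normalize the sum $N^{-1}\sum_iK_h(t-U_{ij})$ on $[0,1]$ instead of each kernel, and call the result $\tilde f_j$. Since $z_h\le1$, Jensen's inequality gives
\[
\|\tilde f_j\|^2\le\|f_j\|^2W_j,\qquad W_j=\frac1N\sum_iz_h(U_{ij})^{-2}.
\]
The product of these bounds over $j$ expands into nonnegative terms involving at most $3d$ points each. For uniform points, $\E[\|f_j\|^2W_j]\le v(N)\big(Z_h+2/(c^2N)\big)$, because all but at most two terms of $W_j$ are independent of any given term of $\|f_j\|^2$. This bound tends to $1$. The proof of Thm.~\ref{thm:cons} applies with it in place of $v(N)$ and with exponent $3d+1$.

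\paragraph{Coverage.}
\citet{watson2023} weight a leaf by $2N_A/n'$, where $n'$ counts both real and synthetic rows of the subsample used. This multiplies $q$ by $\xi=2m/n'$, which lies in $[0,2]$ and tends to $1$ in probability. Both theorems carry over, since $\|\xi q-p\|\le2\|q-p\|+|\xi-1|\,\|p\|$.

\subsection{Proof of Thm.~\ref{thm:reuse}}\label{app:reuse}

Again consider one tree, and let $P_m$ be the empirical distribution of its estimation sample. We use Vapnik's relative deviation inequality in the two-sided form proved by \citet[Sect.~3]{cortes2019}. Boxes pick out at most $(2m+1)^{2d}$ subsets of $2m$ points. So, given $m$, outside an event of probability at most $8(2m+1)^{2d}e^{-m\epsilon^2/4}$,
\begin{equation}\label{eq:vc}
|P_m(R)-P(R)|\le\epsilon\sqrt{\max\{P_m(R),P(R)\}}\qquad\text{for all boxes }R.
\end{equation}
Take $m\epsilon^2=\sqrt{\lambda_n}\log n$. Since $m\le n$, the exceptional probability decays faster than every power of $n$. The leaf condition forces $N_A\to\infty$, and hence $h=h_{N_A}\to0$, uniformly over leaves. All $o(\cdot)$ terms below are uniform and deterministic.

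\paragraph{When \eqref{eq:vc} holds.}
Fix a leaf and let $w=N_A/m$. Then $\epsilon\le\lambda_n^{-1/4}h\sqrt w$. Taking $R=A$ gives $P(A)=(1+o(1))w$, and so $|P_m(R)-P(R)|=o(hw)$ for every box $R\subseteq A$. Let $g_j\le r_A$ be the $j$th marginal of the rescaled density $p(\cdot\mid A)$. It follows that the empirical distribution function of $U_{1j},\dots,U_{Nj}$ is within $o(h)$ of the distribution function of $g_j$.

The function $z_h\ge c$ is a difference of two monotone functions with values in $[0,1]$, so its variation is at most $2$. Hence $u\mapsto\kappa_h(t,u)$ has variation $O(1/h)$, uniformly in $t$. Integration by parts gives
\[
f_j(t)=\int_0^1\kappa_h(t,u)g_j(u)\,du+o(1)\le r_As_h(t)+o(1).
\]
As $\|s_h\|^2\le Z_h\to1$, we get $\|f_j\|\le(1+o(1))r_A$. Inequality \eqref{eq:leaf} needs no independence, and it yields
\[
\int\frac{q^2}{p}\le(1+o(1))\sum_AP(A)\,r_A^{2d+1}.
\]
The sum is at least $1$ and its mean tends to $1$, as in Appx.~\ref{app:cons}. By \eqref{eq:chi}, this event contributes $o(1)$ to the MISE.

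\paragraph{When \eqref{eq:vc} fails.}
Let $\rho$ be the smallest range of any one coordinate over any $2d+2$ real rows. For large $n$, every leaf has all sides at least $\rho$ and has $1/h\le\sqrt n$. Therefore $\|q\|^2\le\sup q=O(n^{d/2}\rho^{-d})$. A union bound gives $\Prob(\rho\le t)\le d\,n^{2d+2}(2Mt)^{2d+1}$, whence $\E\rho^{-2d}=O(n^{2d+2})$. So $\E\|q-p\|^4$ grows at most polynomially in $n$. By Cauchy--Schwarz, the exceptional event also contributes $o(1)$. \qed

\end{document}
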